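# Optimal Error Bounds for Approximate Bisimulation of Continuous-Time Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest possible difference between the probabilities that two $(\varepsilon,\delta)$-bisimilar states reach a goal by time $t$, in finite continuous-time Markov chains with exit rates at most $q$. The formula is exact for all $\varepsilon\in[0,1)$ and $\delta\ge 0$. For a given chain, a recursion yields the extreme reachability probabilities over all $(\varepsilon,\delta)$-bisimilar chains to any precision. We also bound the error for arbitrary trace properties with horizon $t$. This last bound is asymptotically optimal as $qt\to\infty$, uniformly in both tolerances.

## 1 Introduction

Continuous-time Markov chains (CTMCs) are used to predict the availability of technical systems, the throughput of queues and the course of chemical reactions. Much of their verification reduces to computing the probability of hitting a goal before a deadline [2]. The numbers entering this computation usually come from measurements or from an abstraction, so the outcome needs an error estimate.

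For this purpose, Spork, Baier, Katoen, Klüppelholz and Piribauer [15] introduced *$(\varepsilon,\delta)$-bisimulation*. Related states may differ by $\varepsilon$ in their transition probabilities and by a factor $e^\delta$ in their exit rates. If all exit rates are at most $q$, then related states $s,s'$ satisfy [15, Prop. 14]

$$|\mathrm{Pr}_s(\lozenge^{\le t}g)-\mathrm{Pr}_{s'}(\lozenge^{\le t}g)|\le 1-e^{-qt\,(e^\delta(1+\varepsilon)-1)}. \tag{1}$$

This gives a sufficient condition on $(\varepsilon,\delta)$ for a prescribed error $\theta$ [15, Thm. 17]. The bound is attained if $\delta=0$, but it is very pessimistic for $\delta>0$. Spork et al. develop better estimates for $\varepsilon=0$. They leave open a refined treatment of the general case, as well as the search for more practical bounds.

We find the optimal replacement for (1). We then sharpen it for individual chains and go beyond reachability.

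*Example 1.* Let $qt=10^4$, $\varepsilon=10^{-6}$ and $\delta=10^{-3}$, so exit rates are known to about one part in a thousand. The right-hand side of (1) exceeds $0.9999$. By Theorem 12, the error is below $0.05$. The same guarantee holds for properties that (1) does not cover, such as "the system is up at time $t$ and has failed at most three times".

**Main Contributions.** All results concern finite CTMCs and $\varepsilon\in[0,1)$. None requires uniform exit rates or a transitive bisimulation.

- We give the exact worst-case error for timed reachability as a function of $\varepsilon$, $\delta$ and $qt$, together with a chain attaining it. It is strictly smaller than (1) whenever $\delta>0$. This gives a necessary and sufficient condition on the tolerances (Section 3).
- For a given chain, we compute to any precision the infimum and supremum of the timed reachability probability over all $(\varepsilon,\delta)$-bisimilar chains. For a fixed number of distinct exit rates, the number of arithmetic operations is polynomial in the model size, in $e^\delta qt$ and in the number of digits required. We also give a bound that depends only on $\varepsilon$, $\delta$ and the expected number of steps until absorption (Section 4).
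- We bound the error for every measurable property of the timed trace up to time $t$. For $qt\to\infty$, the worst-case errors for reachability and for arbitrary properties both equal $(1+o(1))\big(1-2e^{-\varepsilon qt}\,\Phi(-\delta\sqrt{qt}/2)\big)$, uniformly in $\varepsilon$ and $\delta$. Here $\Phi$ is the standard normal distribution function (Section 5).
- For strictly positive rewards, we obtain the exact bound for reward-bounded reachability, with an additional tolerance on the rewards (Section 6).

**Related Work.** In discrete time, $\varepsilon$-bisimulation is due to Desharnais et al. [7]; see [16] for a comparison with other notions. Bian and Abate [4] proved the tight bound $1-(1-\varepsilon)^k$ for all trace properties of $k$ steps.

The closest work is [15]. For $\varepsilon=0$ and transitive relations, it contains a bound based on Erlang chains [15, Prop. 23], which coincides with our formula at $\varepsilon=0$. It also contains an exact expression and spectral estimates for accelerating a uniform chain [15, Thms. 22 and 32]. For general tolerances, it suggests adding the bounds for $\delta=0$ and $\varepsilon=0$. For bounded $\delta$, the sum obtained with the Erlang bound already has the right order for reachability, but it does not give the exact value (see Section 5). Multiplicative changes of speed in semi-Markov models are studied in [13]. Recently, Hu et al. [10] bounded the reachability error of a specific aggregation scheme, using the coefficients of the aggregated model.

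Our recursion in Section 4 uses known techniques for time-abstract control: backward iteration for uniform models [3], its use for interval abstractions [12], and strategies that count the rates visited [6]; see also [14]. What we add is that a particular control problem of this kind describes the $(\varepsilon,\delta)$-bisimilar chains exactly.

For chains that share their jump probabilities, relative entropy on path space (see, e.g., [5]) gives bounds of order $\delta\sqrt{qt}$. To obtain the sharp Gaussian expression, we adapt the comparison argument behind the robustness of the Black–Scholes formula [9]. A limit of the same shape, an exponential factor times a Gaussian term, is known from composition theorems in differential privacy [8, 11].

## 2 Preliminaries

**Markov chains.** A CTMC $\mathcal M=(S,P,E,s_{init},L)$ has a finite state set $S$, a stochastic matrix $P$, exit rates $E\colon S\to\mathbb R_{>0}$, an initial state and a labeling $L\colon S\to2^{AP}$. In state $s$ it waits for an exponential time of rate $E(s)$ and then takes a step according to $P(s,\cdot)$. Self-loops are allowed and count as steps. We write $\mathrm{Pr}_s$ for the law of the chain started in $s$, and $1_s$ for the Dirac distribution at $s$.

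We fix $g\in AP$ and call states with $g\in L(s)$ *goal states*. The event that a goal state is visited by time $t$ is denoted by $\lozenge^{\le t}g$.

**Paths and properties.** The *$t$-prefix* of a path is $(s_0,\tau_1,s_1,\dots,\tau_k,s_k)$, where $0<\tau_1<\dots<\tau_k\le t$ are the times of the steps up to $t$. With $\tau_0=0$ and $\tau_{k+1}=t$, its density under $\mathrm{Pr}_{s_0}$ is

$$\prod_{i<k}E(s_i)P(s_i,s_{i+1})\cdot\exp\Big(-\sum_{i\le k}E(s_i)(\tau_{i+1}-\tau_i)\Big). \tag{2}$$

Replacing states by their labels gives the *timed trace* up to $t$. A *$t$-bounded property* is a measurable set of such traces.

**Distributions.** We write $\psi_w(k)=e^{-w}w^k/k!$ and $\Psi_w(k)=\sum_{j\ge k}\psi_w(j)$. If $Y_n$ is a sum of $n$ independent exponential variables of rate $1$, then $\mathbb P(Y_n\le w)=\Psi_w(n)$. The standard normal density is $\phi$, and $a^+=\max\{a,0\}$.

**Approximate bisimulation.** Throughout, $\varepsilon\in[0,1)$, $\delta\ge0$ and $q,t>0$. We abbreviate

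$$c=e^\delta,\qquad x=qt,\qquad y=x/c.$$

**Definition 2 ([15]).** A reflexive and symmetric relation $R\subseteq S\times S$ is an *$(\varepsilon,\delta)$-bisimulation* if every $(u,v)\in R$ satisfies

1. $L(u)=L(v)$,
2. $|\ln E(u)-\ln E(v)|\le\delta$,
3. $P(u,A)\le P(v,R(A))+\varepsilon$ for all $A\subseteq S$, where $R(A)$ is the image of $A$.

We write $s\sim_{\varepsilon,\delta}s'$ if some such $R$ contains $(s,s')$. We write $\mathcal M\sim_{\varepsilon,\delta}\mathcal N$ if the initial states are related in the disjoint union of the two chains.

We use the flow characterization of condition 3 (cf. [7, 16]), normalized so that the matched mass is *exactly* $1-\varepsilon$.

**Lemma 3.** *A relation $R$ satisfies condition 3 iff there is a stochastic matrix $K$ indexed by $R$ such that, for all $z=(u,v)\in R$ and $w\in S$,*

$$(1-\varepsilon)\sum_{v'}K(z,(w,v'))\le P(u,w),\qquad(1-\varepsilon)\sum_{u'}K(z,(u',w))\le P(v,w). \tag{3}$$

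We call $K$ a *pair matrix* of $R$. Let $(u_0,v_0)\in R$ and fix $u_1,\dots,u_k$. Summing successively over $v_k,\dots,v_1$ gives

$$\sum_{v_1,\dots,v_k}(1-\varepsilon)^k\prod_{i<k}K((u_i,v_i),(u_{i+1},v_{i+1}))\le\prod_{i<k}P(u_i,u_{i+1}). \tag{4}$$

The same holds with the two components exchanged. Proofs not given in the main text are in the appendix.

## 3 The Exact Bound for Timed Reachability Probabilities

We first describe the worst case. Two copies of an Erlang chain run at different speeds. In each step, the fast copy may skip to the goal and the slow copy may fail.

**Definition 4.** For $n\ge1$, the *leaky Erlang CTMC* $\mathcal L_n$ has states $u_i,v_i$ for $0\le i<n$, all labeled $\emptyset$. It also has absorbing states $\top$ and $\bot$ of rate $q$, labeled $\{g\}$ and $\{f\}$. With $u_n=v_n=\top$,

$$\begin{aligned}
P(u_i,\cdot)&=(1-\varepsilon)1_{u_{i+1}}+\varepsilon1_\top,& E(u_i)&=q,\\
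P(v_i,\cdot)&=(1-\varepsilon)1_{v_{i+1}}+\varepsilon1_\bot,& E(v_i)&=q/c.
\end{aligned}$$

The chain $\mathcal L_\infty$ has the states $u_0,v_0,\top,\bot$ and uses the same equations with $u_1=u_0$ and $v_1=v_0$.

The equivalence whose nontrivial classes are the sets $\{u_i,v_i\}$ is an $(\varepsilon,\delta)$-bisimulation. For finite $n$, the goal is missed from $u_0$ iff fewer than $n$ steps occur by time $t$ and none of them leaks. It is reached from $v_0$ iff at least $n$ steps occur and none of the first $n$ leaks. Thus $\mathrm{Pr}_{u_0}(\lozenge^{\le t}g)-\mathrm{Pr}_{v_0}(\lozenge^{\le t}g)=1-C_n$, where

$$C_n=\sum_{k<n}(1-\varepsilon)^k\psi_x(k)+(1-\varepsilon)^n\Psi_y(n). \tag{5}$$

In $\mathcal L_\infty$ the difference is $1-C_\infty$, where $C_\infty=\lim_nC_n=e^{-\varepsilon x}$. To optimize over $n$, define

$$\Delta_n=\psi_y(n)-\psi_x(n)+\varepsilon\,\Psi_y(n+1),\qquad B(\varepsilon,\delta,x)=\sum_{n\ge0}(1-\varepsilon)^n\Delta_n^+. \tag{6}$$

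**Lemma 5.** *We have $C_n\ge1-B(\varepsilon,\delta,x)$ for all $n\in\{0,1,\dots,\infty\}$. If $\delta=0$, equality holds for $n=\infty$. If $\delta>0$, there is a finite $n^*\ge1$ such that $\Delta_n>0$ iff $n<n^*$, and equality holds for $n=n^*$.*

For $\delta>0$, the sum in (6) therefore ends at the first nonpositive $\Delta_n$. Our main result says that no chain is worse than the leaky Erlang chains.

**Theorem 6.** *Let $\mathcal M$ have exit rates at most $q$, and let $s\sim_{\varepsilon,\delta}s'$. Then*

$$|\mathrm{Pr}_s(\lozenge^{\le t}g)-\mathrm{Pr}_{s'}(\lozenge^{\le t}g)|\le B(\varepsilon,\delta,qt).$$

*For all $\varepsilon\in[0,1)$, $\delta\ge0$ and $q,t>0$, equality holds in some CTMC with maximal exit rate $q$, for two states related by a transitive $(\varepsilon,\delta)$-bisimulation.*

*Proof sketch.* We bound from below the probability of missing the goal from $s$ and that of reaching it from $s'$. Reachability probabilities increase with time. In a pair $(u,v)$ we may therefore replace the rate of $v$ by $E(u)/c$. Both probabilities then satisfy differential inequalities with one common matrix, run at speeds $q$ and $q/c$. Solving them shows that the sum of the two probabilities is at least an average of the numbers $C_n$. ∎

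For $\delta=0$ we recover $B=1-e^{-\varepsilon x}$. For $\varepsilon=0$, $B$ is the total variation distance between the Poisson laws with means $x$ and $y$. Inequality (7) below shows that $B$ is strictly smaller than (1) whenever $\delta>0$.

Since the bound is attained, it characterizes the admissible tolerances.

**Corollary 7.** *Let $\theta\in[0,1)$. The implication*

$$s\sim_{\varepsilon,\delta}s'\ \Longrightarrow\ |\mathrm{Pr}_s(\lozenge^{\le t}g)-\mathrm{Pr}_{s'}(\lozenge^{\le t}g)|\le\theta$$

*holds in all CTMCs with exit rates at most $q$ iff $B(\varepsilon,\delta,qt)\le\theta$.*

Theorem 6 also shows that $B$ is nondecreasing in $\varepsilon$ and $\delta$, because larger tolerances relate more states.

## 4 Bounds for a Given Chain

Often a nominal model $\mathcal M$ is known, and the real system is some $\mathcal N$ with $\mathcal M\sim_{\varepsilon,\delta}\mathcal N$. The best possible bounds are then

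$$p^-=\inf_{\mathcal N}\mathrm{Pr}^{\mathcal N}(\lozenge^{\le t}g),\qquad p^+=\sup_{\mathcal N}\mathrm{Pr}^{\mathcal N}(\lozenge^{\le t}g).$$

Here $\mathcal N$ ranges over all such finite CTMCs, of any size and graph structure, each started in its initial state.

Let $\lambda_1,\dots,\lambda_d\le q$ be the distinct exit rates of $\mathcal M$. For $\mathbf k\in\mathbb N^d$, let $|\mathbf k|=\sum_jk_j$. Let $\Theta_{\mathbf k}$ be a sum of independent exponential variables, $k_j$ of which have rate $\lambda_j$, and put $H_{\mathbf k}(r)=\mathbb P(\Theta_{\mathbf k}\le r)$. We write $\mathbf k+s$ for $\mathbf k$ with the coordinate belonging to $E(s)$ increased by one. The ways of discarding mass $\varepsilon$ from $P(s,\cdot)$ form the set

$$\mathcal V(s)=\Big\{\nu\colon S\to\mathbb R_{\ge0}\ \Big|\ \nu\le P(s,\cdot),\ \sum_{s'}\nu(s')=1-\varepsilon\Big\}.$$

Fix a precision $\eta\in(0,1)$ and let $m=\lceil2cqt+\ln(1/\eta)\rceil$. For $|\mathbf k|\le m$, define $V^\pm_{\mathbf k}(s)$ as follows.

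- If $s$ is a goal state, then $V^+_{\mathbf k}(s)=H_{\mathbf k}(ct)$ and $V^-_{\mathbf k}(s)=H_{\mathbf k}(t/c)$.
- If $s$ is not a goal state and $|\mathbf k|=m$, then $V^\pm_{\mathbf k}(s)=0$.
- Otherwise,

$$\begin{aligned}
V^+_{\mathbf k}(s)&=\varepsilon H_{\mathbf k+s}(ct)+\max_{\nu\in\mathcal V(s)}\sum_{s'}\nu(s')V^+_{\mathbf k+s}(s'),\\
V^-_{\mathbf k}(s)&=\min_{\nu\in\mathcal V(s)}\sum_{s'}\nu(s')V^-_{\mathbf k+s}(s').
\end{aligned}$$

**Theorem 8.** *For every CTMC $\mathcal M$ with exit rates at most $q$, and for both signs,*

$$V^\pm_{\mathbf 0}(s_{init})\le p^\pm\le V^\pm_{\mathbf 0}(s_{init})+\eta.$$

*Proof sketch.* A pair matrix selects an element of $\mathcal V(s)$ in each step, so induction bounds the probability in every $\mathcal N$. Conversely, the optimal choices define chains $\mathcal N^\pm$ that store $\mathbf k$ in their state and are $(\varepsilon,\delta)$-bisimilar to $\mathcal M$. ∎

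The maximum is found by sorting the successors and discarding mass $\varepsilon$ from those of smallest value. For the minimum, one discards from those of largest value. There are $\binom{m+d}{d}$ vectors $\mathbf k$. If $\mathcal M$ has $|P|$ transitions, each vector costs $O(|P|\log|S|)$ arithmetic operations and two evaluations of $H_{\mathbf k}$. The latter is a transient probability of a chain with at most $m+1$ states.

For uniform chains, the setting of [15, Sect. 5], we have $d=1$ and $H_{\mathbf k}$ is a Poisson tail. One backward pass of length $m$ then gives the optimal bounds up to $\eta$, with no spectral decomposition.

If $\varepsilon=0$, the chains $\mathcal N^\pm$ are unfoldings of $\mathcal M$ with all rates multiplied by $c^{\pm1}$. Hence $p^-=\mathrm{Pr}^{\mathcal M}(\lozenge^{\le t/c}g)$ and $p^+=\mathrm{Pr}^{\mathcal M}(\lozenge^{\le ct}g)$, for every $d$.

*Example 9.* Let $\mathcal M$ have two states, both of rate $1$. The initial state moves to the goal with probability $p$ and loops otherwise, where $0<p<1$ and $\varepsilon\le\min\{p,1-p\}$. The goal always has the larger value in the recursion. So the maximum discards mass from the loop, and the minimum from the edge to the goal. Letting $\eta\to0$ gives

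$$p^-=(1-\varepsilon/p)(1-e^{-pt/c}),\qquad p^+=1-e^{-(p+\varepsilon)ct}.$$

For $t\to\infty$, the width of this interval tends to $\varepsilon/p$. In contrast, (1) tends to $1$ unless $\varepsilon=\delta=0$.

The recursion is expensive if $d$ is large. In that case the following bound is available at the cost of solving one linear system.

**Proposition 10.** *Suppose that no goal state is reachable from a state whose label contains $f$. Let $\bar n$ be the expected number of steps from $s$ until the label contains $g$ or $f$, and suppose $\bar n<\infty$. If $s\sim_{\varepsilon,\delta}s'$, then for all $t$,*

$$|\mathrm{Pr}_s(\lozenge^{\le t}g)-\mathrm{Pr}_{s'}(\lozenge^{\le t}g)|\le\varepsilon\bar n+\delta\sqrt{\bar n/(2\pi)}.$$

Neither coefficient can be lowered. For the first, take $\mathcal L_1$ with $\delta=0$ and $t\to\infty$. For the second, take $\mathcal L_n$ with $\varepsilon=0$ and $qt=n$. As $\delta\to0$, the error divided by $\delta$ tends to $n^ne^{-n}/(n-1)!\sim\sqrt{n/(2\pi)}$.

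## 5 Bounds for Arbitrary Time-Bounded Properties

So far we have used that faster steps can only help to reach the goal. General properties lack this monotonicity, and $B$ does not bound their error.

To see this, let $\varepsilon,\delta>0$. In $\mathcal L_\infty$, consider the property "by time $t$, either the goal was reached, or at least $n^*$ steps were taken and $f$ was never seen". Its probability from $u_0$ is $1-\sum_{k<n^*}(1-\varepsilon)^k\psi_x(k)$, and from $v_0$ it is $\sum_{k\ge n^*}(1-\varepsilon)^k\psi_y(k)$. The difference is strictly greater than $1-C_{n^*}=B$.

We first treat changes of exit rates, which may go in different directions in different states. Let

$$D(\delta,x)=\min\Big\{1-e^{-x(1-e^{-\delta})},\ \ 2\Phi\Big(\frac\delta2\sqrt{x+1}\Big)-1+\frac\delta{24}\ln(x+1)\Big\}.$$

**Lemma 11.** *Let two CTMCs differ only in their exit rates $E_1,E_2\le q$, where $|\ln E_1-\ln E_2|\le\delta$ in every state. Then the laws of their $t$-prefixes have total variation distance at most $D(\delta,qt)$.*

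*Proof sketch.* The distance equals $\mathbb E(\Lambda_t-1)^+$, where $\Lambda$ is the likelihood ratio. We compare $\Lambda$ with a geometric Brownian motion whose logarithm has variance $q\delta^2$ per unit of time. The logarithmic term accounts for the jumps of $\Lambda$. ∎

Applying the lemma to two CTMCs whose transition matrix is a pair matrix gives the general bound.

**Theorem 12.** *Let $\mathcal M$ have exit rates at most $q$, and let $s\sim_{\varepsilon,\delta}s'$. Every $t$-bounded property $\Xi$ satisfies*

$$|\mathrm{Pr}_s(\Xi)-\mathrm{Pr}_{s'}(\Xi)|\le W(\varepsilon,\delta,x):=1-e^{-\varepsilon x}\big(1-D(\delta,(1-\varepsilon)x)\big).$$

Reachability is a $t$-bounded property and $B$ is attained. The first term of the minimum therefore gives

$$B\le W\le1-e^{-x(c-1+\varepsilon)/c}. \tag{7}$$

For $\delta>0$ we have $(c-1+\varepsilon)/c<c(1+\varepsilon)-1$. So even the bound for arbitrary properties is strictly smaller than (1).

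For long horizons, the gap between $B$ and $W$ disappears. Let

$$\Gamma(\varepsilon,\delta,x)=1-2e^{-\varepsilon x}\,\Phi(-\delta\sqrt x/2).$$

**Theorem 13.** *There is an absolute constant $C$ such that, for all $x\ge3$, $\varepsilon\in[0,1)$ and $\delta\ge0$,*

$$\Big(1-\frac{C\ln^2x}{\sqrt x}\Big)\Gamma\ \le\ B\ \le\ W\ \le\ \Big(1+\frac{C\ln^2x}{\sqrt x}\Big)\Gamma,$$

*where $\Gamma$, $B$ and $W$ are evaluated at $(\varepsilon,\delta,x)$.*

This also describes the admissible tolerances for long horizons. Fix $\theta\in(0,1)$ and let $\varepsilon=a/x$ with $0\le a<-\ln(1-\theta)$. Both for reachability and for arbitrary properties, the threshold for $\delta$ is

$$\frac{b+o(1)}{\sqrt{qt}},\qquad\text{where }2e^{-a}\Phi(-b/2)=1-\theta.$$

The condition of [15, Thm. 17] only permits $\delta=O(1/(qt))$.

In the same scaling, adding the optimal bounds for $\delta=0$ and for $\varepsilon=0$ gives the limit $(1-e^{-a})+(2\Phi(b/2)-1)$. For $a=b=1$ this exceeds $1$, while the true worst case is about $0.773$.

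## 6 Reward-Bounded Reachability with a Reward Tolerance

Let $\rho\colon S\to\mathbb R_{>0}$ give the reward earned per unit of time. The event $\lozenge_{\le r}g$ says that a goal state is reached with accumulated reward at most $r$. As suggested in [15], we allow a tolerance $\mu\ge0$ on rewards, and we take it to be multiplicative. An *$(\varepsilon,\delta,\mu)$-bisimulation* is an $(\varepsilon,\delta)$-bisimulation whose pairs also satisfy $|\ln\rho(u)-\ln\rho(v)|\le\mu$.

**Corollary 14.** *Let all rewards be positive, let $E/\rho\le\widehat q$ in every state, and let $r>0$. States $s,s'$ related by an $(\varepsilon,\delta,\mu)$-bisimulation satisfy*

$$|\mathrm{Pr}_s(\lozenge_{\le r}g)-\mathrm{Pr}_{s'}(\lozenge_{\le r}g)|\le B(\varepsilon,\delta+\mu,\widehat qr).$$

*The bound is attained for all values of the parameters.*

*Remark 15.* Positivity cannot be dropped. Let $u$ and $v$ have reward $0$ and the same rate and label, and let both loop with probability $1-\varepsilon$, where $\varepsilon>0$. Send the remaining mass of $u$ to $\top$, and split that of $v$ equally between $\top$ and $\bot$. The two states are $(\varepsilon,0)$-bisimilar. Yet their probabilities of $\lozenge_{\le r}g$ differ by $1/2$, however small $\varepsilon$ and $r$ are. The extension to nonnegative rewards at the end of [15, Sect. 6] therefore needs an additional hypothesis.

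## 7 Conclusion and Future Work

The worst-case error of $(\varepsilon,\delta)$-bisimulation for timed reachability is $B(\varepsilon,\delta,qt)$, and leaky Erlang chains attain it. For a given model, a backward recursion approximates the optimal bounds to any precision. Arbitrary time-bounded properties can have a larger error than reachability, but the two worst cases agree asymptotically as $qt\to\infty$.

We have not determined the exact worst case over all time-bounded properties for finite $qt$. We also do not know whether the logarithmic factors in Theorem 13 are necessary. An extension to models with nondeterminism is a further direction.

## A Proofs of Section 2

**Proof of Lemma 3.** Suppose that condition 3 holds, and fix $z=(u,v)\in R$. Build a network on a left and a right copy of $S$ with the following edges:

- from the source to each left state $u'$, with capacity $P(u,u')$;
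- from each right state $v'$ to the sink, with capacity $P(v,v')$;
- from left $u'$ to right $v'$ for each $(u',v')\in R$, with infinite capacity.

Consider a cut of finite capacity, and let $A$ be the set of left states on its source side. Then the right states in $R(A)$ are on the source side too. The capacity is thus at least $1-P(u,A)+P(v,R(A))\ge1-\varepsilon$. By the max-flow min-cut theorem and scaling, there is a flow of value exactly $1-\varepsilon$. Let $K(z,(u',v'))$ be the flow on the edge $(u',v')$, divided by $1-\varepsilon$. The capacity constraints give (3).

Conversely, assume (3). The first inequality leaves unmatched mass exactly $\varepsilon$. Hence

$$P(u,A)\le\varepsilon+(1-\varepsilon)\sum_{(u',v')\in R,\ u'\in A}K(z,(u',v'))\le\varepsilon+P(v,R(A)).\qquad∎$$

## B Proofs of Section 3

**Proof of Lemma 5.** We have $C_0=1$ and

$$C_n-C_{n+1}=(1-\varepsilon)^n\big(-\psi_x(n)+\Psi_y(n)-(1-\varepsilon)\Psi_y(n+1)\big)=(1-\varepsilon)^n\Delta_n.$$

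Thus $1-C_n=\sum_{k<n}(1-\varepsilon)^k\Delta_k\le B$, also in the limit $n=\infty$. If $\delta=0$, all $\Delta_k$ are nonnegative, so $1-C_\infty=B$.

If $\delta>0$, consider

$$\frac{\Delta_n}{\psi_y(n)}=1-e^{y-x}c^n+\varepsilon\sum_{j\ge1}\frac{y^j}{(n+1)\cdots(n+j)}.$$

This is positive at $n=0$, strictly decreasing in $n$, and tends to $-\infty$. So the positive terms are exactly those with $n<n^*$ for some finite $n^*\ge1$, and $1-C_{n^*}=B$. ∎

**Proof of Theorem 6.** Let $R$ be an $(\varepsilon,\delta)$-bisimulation containing $z_0=(s,s')$, with pair matrix $K$. Let $Z\subseteq R$ be the set of pairs of goal states. In a pair outside $Z$, neither state is a goal state.

Write $F_u(r)=\mathrm{Pr}_u(\lozenge^{\le r}g)$. For $z=(u,v)\in R$, put

$$\alpha_z(r)=1-F_u(r),\qquad\beta_z(r)=F_v(r).$$

We show that $\alpha_{z_0}(t)+\beta_{z_0}(t)\ge1-B$.

*Differential inequalities.* For a non-goal state $w$, the backward equation and the monotonicity of $F_w$ give

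$$\dot F_w=E(w)\Big(\sum_{w'}P(w,w')F_{w'}-F_w\Big)\ge0. \tag{8}$$

Let $z=(u,v)\notin Z$. Apply the equation in (8) to $u$, and use the first inequality of (3) on the nonnegative numbers $1-F_{w'}$. This gives

$$\dot\alpha_z\ge E(u)\big((1-\varepsilon)K\alpha-\alpha\big)_z. \tag{9}$$

For $w=v$, the bracket in (8) is nonnegative and $E(v)\ge E(u)/c$. Lower the rate first, and then use the second inequality of (3). This gives

$$\dot\beta_z\ge\frac{E(u)}c\big((1-\varepsilon)K\beta-\beta\big)_z. \tag{10}$$

*A common uniformization.* Define a stochastic matrix $\overline K$ and a substochastic matrix $J$ on $R$. For $z\in Z$, both have the row $1_z$. For $z=(u,v)\notin Z$, let

$$\overline K(z,\cdot)=\frac{E(u)}qK(z,\cdot)+\Big(1-\frac{E(u)}q\Big)1_z,\qquad J(z,\cdot)=(1-\varepsilon)\overline K(z,\cdot).$$

For every vector $h$ and every $z=(u,v)\notin Z$,

$$q\big((J-I)h\big)_z=E(u)\big((1-\varepsilon)Kh-h\big)_z-\varepsilon(q-E(u))h_z.$$

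The subtracted term is nonnegative if $h\ge0$. Thus (9) and (10) imply

$$\dot\alpha\ge q(J-I)\alpha,\qquad\dot\beta\ge\frac qc(J-I)\beta.$$

These inequalities also hold on $Z$, where both sides vanish.

The matrices $e^{w(J-I)}=\sum_k\psi_w(k)J^k$ are nonnegative for $w\ge0$. Differentiation therefore shows that $r\mapsto e^{q(t-r)(J-I)}\alpha(r)$ is nondecreasing on $[0,t]$. The same holds for $\beta$ with $q/c$ in place of $q$. Hence

$$\alpha(t)\ge\sum_k\psi_x(k)J^k\alpha(0),\qquad\beta(t)\ge\sum_k\psi_y(k)J^k\beta(0). \tag{11}$$

*Averaging.* Let $N\in\mathbb N\cup\{\infty\}$ be the first step at which the discrete-time chain $\overline K$, started in $z_0$, is in $Z$. The vectors $\alpha(0)$ and $\beta(0)$ are the indicators of $R\setminus Z$ and $Z$. Each step of $J$ outside $Z$ contributes the factor $1-\varepsilon$, so

$$(J^k\alpha(0))_{z_0}=(1-\varepsilon)^k\,\mathbb P(N>k),\qquad(J^k\beta(0))_{z_0}=\mathbb E\big[(1-\varepsilon)^N;\,N\le k\big].$$

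Insert these identities into (11) and exchange sum and expectation. By (5) and Lemma 5,

$$\alpha_{z_0}(t)+\beta_{z_0}(t)\ge\mathbb E[C_N]\ge1-B.$$

This says $F_s(t)-F_{s'}(t)\le B$. Since $R$ is symmetric, the same holds with $s$ and $s'$ exchanged.

By Lemma 5, the states $u_0,v_0$ attain the bound in $\mathcal L_{n^*}$ if $\delta>0$, and in $\mathcal L_\infty$ if $\delta=0$. ∎

## C Proofs of Section 4

**Proof of Theorem 8.** All rates of $\mathcal M$ are at most $q$. For $|\mathbf k|=m$, the exponential Markov inequality therefore gives

$$H_{\mathbf k}(t/c)\le H_{\mathbf k}(ct)\le\Psi_{cqt}(m)\le e^{(e-1)cqt-m}\le\eta. \tag{12}$$

*Bounds for every $\mathcal N$.* Let $R$ witness $\mathcal M\sim_{\varepsilon,\delta}\mathcal N$, with pair matrix $K$. We consider pairs $(u,v)\in R$ with $u$ in $\mathcal M$ and $v$ in $\mathcal N$. By (3), $K$ leads from such pairs only to such pairs.

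Let $T_v\in[0,\infty]$ be the time needed to reach a goal state from $v$, taken independent of $\Theta_{\mathbf k}$. Define

$$F^+_{\mathbf k}(v)=\mathbb P(\Theta_{\mathbf k}/c+T_v\le t),\qquad F^-_{\mathbf k}(v)=\mathbb P(c\,\Theta_{\mathbf k}+T_v\le t).$$

Both $F^+_{\mathbf 0}(v)$ and $F^-_{\mathbf 0}(v)$ equal $\mathrm{Pr}_v(\lozenge^{\le t}g)$. We prove by downward induction on $|\mathbf k|$ that

$$F^+_{\mathbf k}(v)\le V^+_{\mathbf k}(u)+\eta,\qquad F^-_{\mathbf k}(v)\ge V^-_{\mathbf k}(u). \tag{13}$$

If $u$ is a goal state, then $T_v=0$ and $F^\pm_{\mathbf k}(v)=V^\pm_{\mathbf k}(u)$. If $u$ is not a goal state and $|\mathbf k|=m$, then (13) follows from (12).

In the remaining case, $T_v$ is an exponential time of rate $E(v)$ plus the independent time needed from a random successor. Since $E(u)/c\le E(v)\le cE(u)$, stochastic comparison of exponential variables gives

$$F^+_{\mathbf k}(v)\le\sum_{v'}P(v,v')F^+_{\mathbf k+u}(v'),\qquad F^-_{\mathbf k}(v)\ge\sum_{v'}P(v,v')F^-_{\mathbf k+u}(v'). \tag{14}$$

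The first inequality is an equality if $E(v)=cE(u)$, and the second if $E(v)=E(u)/c$.

Put $\nu(u')=(1-\varepsilon)\sum_{v'}K((u,v),(u',v'))$. By (3), $\nu\in\mathcal V(u)$. Also by (3), $P(v,\cdot)$ is the second marginal of $(1-\varepsilon)K((u,v),\cdot)$ plus a nonnegative remainder of mass $\varepsilon$. On the matched part we use the induction hypothesis. On the remainder we use $F^+_{\mathbf k+u}\le H_{\mathbf k+u}(ct)$ and $F^-_{\mathbf k+u}\ge0$. Then (14) yields

$$\begin{aligned}
F^+_{\mathbf k}(v)&\le\varepsilon H_{\mathbf k+u}(ct)+\sum_{u'}\nu(u')\big(V^+_{\mathbf k+u}(u')+\eta\big)\le V^+_{\mathbf k}(u)+\eta,\\
F^-_{\mathbf k}(v)&\ge\sum_{u'}\nu(u')V^-_{\mathbf k+u}(u')\ge V^-_{\mathbf k}(u).
\end{aligned}$$

This proves (13). Hence $p^+\le V^+_{\mathbf 0}(s_{init})+\eta$ and $p^-\ge V^-_{\mathbf 0}(s_{init})$.

*Matching chains.* The chain $\mathcal N^\pm$ has states $(s,\mathbf k)$ for $|\mathbf k|\le m$, with label $L(s)$ and rate $c^{\pm1}E(s)$. Its initial state is $(s_{init},\mathbf 0)$. It has one further absorbing state, which is a goal state in $\mathcal N^+$ and a non-goal state in $\mathcal N^-$. The transitions are as follows.

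- If $s$ is a goal state or $|\mathbf k|=m$, then $(s,\mathbf k)$ moves to $(s',\mathbf k)$ with probability $P(s,s')$.
- Otherwise, let $\nu$ be optimal in the definition of $V^\pm_{\mathbf k}(s)$. Then $(s,\mathbf k)$ moves to $(s',\mathbf k+s)$ with probability $\nu(s')$, and to the further state with probability $\varepsilon$.

Consider the reflexive and symmetric closure of the set of all pairs $(s,(s,\mathbf k))$. It satisfies conditions 1 and 2 of Definition 2. Matching each $s'$ with its copy, with weight $P(s,s')$ in the first case and $\nu(s')/(1-\varepsilon)$ in the second, gives a pair matrix. So $\mathcal M\sim_{\varepsilon,\delta}\mathcal N^\pm$ by Lemma 3.

In $\mathcal N^\pm$, the corresponding inequality in (14) is an equality. The values $F^\pm_{\mathbf k}((s,\mathbf k))$ thus obey the recursion for $V^\pm_{\mathbf k}(s)$ with the chosen $\nu$. The only difference is that their boundary values at non-goal states lie in $[0,\eta]$, by (12). By induction,

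$$V^\pm_{\mathbf 0}(s_{init})\le\mathrm{Pr}^{\mathcal N^\pm}(\lozenge^{\le t}g)\le V^\pm_{\mathbf 0}(s_{init})+\eta.$$

This gives the remaining two inequalities. ∎

**Proof of Proposition 10.** Call a state or a related pair *terminal* if its label contains $g$ or $f$. Let $N$ be the number of steps from $s$ to the first terminal state. Let $K$ be a pair matrix of a bisimulation containing $(s,s')$. Let $N'$ be the number of steps of the discrete-time chain $K$ from $(s,s')$ to the first terminal pair.

For a path $\omega=z_0\dots z_n$ from $(s,s')$ that ends at its first terminal pair, define

$$w(\omega)=(1-\varepsilon)^n\prod_{i<n}K(z_i,z_{i+1}).$$

Let $\bar w$ be the sum of these weights. By (4), $(1-\varepsilon)^k\,\mathbb P(N'>k)\le\mathrm{Pr}_s(N>k)$. For $\varepsilon>0$ it follows that

$$1-\bar w=\varepsilon\sum_{k\ge0}(1-\varepsilon)^k\,\mathbb P(N'>k)\le\varepsilon\bar n.$$

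For $\varepsilon=0$, the same comparison shows that $N'$ is almost surely finite, so $\bar w=1$.

Let $a(\omega)$ and $b(\omega)$ be the probabilities of $\lozenge^{\le t}g$ conditional on following the first and the second component of $\omega$. By (4), the total weight of the paths with a given component is at most the probability of that component. Hence both

$$\mathrm{Pr}_s(\lozenge^{\le t}g)-\sum_\omega w(\omega)a(\omega)\qquad\text{and}\qquad\mathrm{Pr}_{s'}(\lozenge^{\le t}g)-\sum_\omega w(\omega)b(\omega)$$

lie in $[0,1-\bar w]$. The error is therefore at most $\varepsilon\bar n+\sum_\omega w(\omega)|a(\omega)-b(\omega)|$.

If $\omega$ has length $0$ or ends with $f$, then $a(\omega)=b(\omega)$. Otherwise write $z_i=(u_i,v_i)$ and $T=\sum_{i<n}\xi_i/E(u_i)$, where the $\xi_i$ are independent exponential variables of rate $1$. Then $a(\omega)=\mathbb P(T\le t)$, and $b(\omega)$ lies between $\mathbb P(T\le t/c)$ and $\mathbb P(T\le ct)$.

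The sum $Y_n=\sum_i\xi_i$ is independent of the vector $(\xi_i/Y_n)_i$. So $\ln T$ is $\ln Y_n$ plus an independent variable. The density of $\ln Y_n$ at $r$ is $e^{nr-e^r}/(n-1)!$. By Stirling's formula, this is at most $n^ne^{-n}/(n-1)!\le\sqrt{n/(2\pi)}$. The density of $\ln T$ obeys the same bound, and hence

$$|a(\omega)-b(\omega)|\le\delta\sqrt{n/(2\pi)}.$$

By (4), the paths of length $n$ have total weight at most $\mathrm{Pr}_s(N=n)$. The claim follows from $\mathbb E_s\sqrt N\le\sqrt{\bar n}$. ∎

## D Proofs of Section 5

**Proof of Lemma 11.** Let $\mathbb P_1,\mathbb P_2$ be the two laws. We may assume $\delta>0$.

*First term.* We have $|E_1-E_2|\le q(1-e^{-\delta})$. By (2), each of the two densities is at least $e^{-x(1-e^{-\delta})}$ times the density for the rates $\min\{E_1,E_2\}$. So the minimum of the two densities has integral at least $e^{-x(1-e^{-\delta})}$. This gives the first term of $D$.

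*Second term.* Let $\ell_r$ be the logarithm of the likelihood ratio $d\mathbb P_1/d\mathbb P_2$ of the $r$-prefix. The total variation distance is $\mathbb E_2(e^{\ell_t}-1)^+$. By (2), $\ell_0=0$. While the chain is in state $z$, $\ell_r$ has slope $E_2(z)-E_1(z)$. At a step from $z$, it jumps by $\zeta=\ln(E_1(z)/E_2(z))\in[-\delta,\delta]$.

For $\kappa>0$ and a standard normal variable $G$, define

$$h(\kappa,\ell)=\mathbb E\big(e^{\ell+\sqrt\kappa G-\kappa/2}-1\big)^+=e^\ell\,\Phi\Big(\frac{\ell+\kappa/2}{\sqrt\kappa}\Big)-\Phi\Big(\frac{\ell-\kappa/2}{\sqrt\kappa}\Big).$$

Jensen's inequality gives $h(\kappa,\ell)\ge(e^\ell-1)^+$. Put $\gamma(\kappa,\ell)=\kappa^{-1/2}\phi\big((\ell-\kappa/2)/\sqrt\kappa\big)$. Differentiation gives

$$\partial_\ell^2h-\partial_\ell h=\gamma,\qquad\partial_\kappa h=\frac\gamma2,\qquad|\partial_\ell\gamma|\le\frac1{\kappa\sqrt{2\pi e}}. \tag{15}$$

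Under $\mathbb P_2$, the current state together with $\ell_r$ is a Markov process. Its generator, applied to $h(\kappa,\cdot)$ at $(z,\ell)$, is

$$\begin{aligned}
\mathcal Ah&=E_2(z)\big(h(\kappa,\ell+\zeta)-h(\kappa,\ell)-(e^\zeta-1)\,\partial_\ell h(\kappa,\ell)\big)\\
&=E_2(z)\int_0^\zeta(e^{\zeta-w}-1)\,\gamma(\kappa,\ell+w)\,dw.
\end{aligned}$$

For the second equality, view the bracket and the integral as functions of $\zeta$. Both solve $k''-k'=\gamma(\kappa,\ell+\zeta)$ with $k(0)=k'(0)=0$.

For $w$ between $0$ and $\zeta$,

$$E_2(z)\,|e^{\zeta-w}-1|\le E_2(z)\max\{1,e^\zeta\}\,|\zeta-w|\le q\,|\zeta-w|.$$

Using (15) and $6\sqrt{2\pi e}>24$, we obtain for either sign of $\zeta$

$$\mathcal Ah\le q\int_0^{|\zeta|}(|\zeta|-w)\Big(\gamma(\kappa,\ell)+\frac w{\kappa\sqrt{2\pi e}}\Big)dw\le\frac{q\delta^2}2\gamma(\kappa,\ell)+\frac{q\delta^3}{24\kappa}. \tag{16}$$

Now let $\kappa(r)=\delta^2(1+q(t-r))$. By (15), $\dot\kappa\,\partial_\kappa h=-q\delta^2\gamma/2$, which cancels the first term on the right of (16).

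Dynkin's formula applies to $h(\kappa(r),\ell_r)$. Indeed, $h$ and its first derivatives are $O(1+e^\ell)$ for $\kappa\ge\delta^2$. Moreover, $|\ell_r|$ is at most $qt$ plus $\delta$ times the number of steps up to time $t$, and this number is dominated by a Poisson variable. We get

$$\begin{aligned}
\mathbb E_2(e^{\ell_t}-1)^+&\le\mathbb E_2\,h(\kappa(t),\ell_t)\le h(\kappa(0),0)+\int_0^t\frac{q\delta^3}{24\,\kappa(r)}\,dr\\
&=2\Phi\Big(\frac\delta2\sqrt{x+1}\Big)-1+\frac\delta{24}\ln(x+1).\qquad∎
\end{aligned}$$

**Proof of Theorem 12.** Let $R$ be a bisimulation containing $(s,s')$, with pair matrix $K$. Consider two CTMCs on $R$ with transition matrix $K$, initial state $(s,s')$ and exit rates

$$E_1(u,v)=(1-\varepsilon)E(u),\qquad E_2(u,v)=(1-\varepsilon)E(v).$$

Label each pair with the common label of its components. Let $\mathbb P_1,\mathbb P_2$ be the laws of the $t$-prefixes. By Lemma 11, their distance is at most $D(\delta,(1-\varepsilon)x)$.

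By (2) and (4), the density of the first component under $\mathbb P_1$ at $(u_0,\tau_1,\dots,\tau_k,u_k)$ is at most

$$\prod_{i<k}E(u_i)P(u_i,u_{i+1})\cdot\exp\Big(-(1-\varepsilon)\sum_{i\le k}E(u_i)(\tau_{i+1}-\tau_i)\Big).$$

The sum in the exponent is at most $x$. So this expression is at most $e^{\varepsilon x}$ times the density under $\mathrm{Pr}_s$. The same argument applies to the second component under $\mathbb P_2$ and to $\mathrm{Pr}_{s'}$. Writing $\Xi^{\mathrm c}$ for the complement of $\Xi$, we obtain

$$\mathrm{Pr}_s(\Xi^{\mathrm c})+\mathrm{Pr}_{s'}(\Xi)\ge e^{-\varepsilon x}\big(\mathbb P_1(\Xi^{\mathrm c})+\mathbb P_2(\Xi)\big)\ge e^{-\varepsilon x}\big(1-D(\delta,(1-\varepsilon)x)\big).$$

Thus $\mathrm{Pr}_s(\Xi)-\mathrm{Pr}_{s'}(\Xi)\le W$. Applying this to $\Xi^{\mathrm c}$ gives the other sign. ∎

**Proof of Theorem 13.** All implied constants are absolute. We know $B\le W$ from (7).

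*Step 1: $W\le\Gamma+O(\delta\ln x)$.* The function $D$ is nondecreasing in $x$, $\Phi$ is Lipschitz, and $\sqrt{x+1}-\sqrt x\le1$. Hence

$$D(\delta,(1-\varepsilon)x)\le2\Phi(\delta\sqrt x/2)-1+O(\delta\ln x).$$

Inserting this into the definition of $W$ proves the step.

*Step 2: $B\ge\Gamma-O(\delta+\varepsilon\sqrt x)$.* For $\delta=0$ we have $B=\Gamma$, and for $\delta>1$ the claim is trivial. So let $0<\delta\le1$ and $n=\lceil\sqrt{xy}\,\rceil$.

Insert $(1-\varepsilon)^k\le e^{-\varepsilon k}\le e^{-\varepsilon x}+\varepsilon(x-k)^+$ into (5). This gives

$$1-B\le C_n\le e^{-\varepsilon x}\big(1-\mathbb P(y<Y_n\le x)\big)+\varepsilon\Big(\sum_k\psi_x(k)(x-k)^++(x-n)^+\Psi_y(n)\Big).$$

A Poisson variable of mean $w$ has mean absolute deviation at most $\sqrt w$. So the sum over $k$ is at most $\sqrt x$. Moreover,

$$(x-n)^+\le x-\sqrt{xy}=e^{\delta/2}(\sqrt{xy}-y)\le2(n-y),$$

and $(n-y)\Psi_y(n)\le\sqrt y$ by Markov's inequality. Therefore

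$$1-B\le e^{-\varepsilon x}\big(1-\mathbb P(y<Y_n\le x)\big)+3\varepsilon\sqrt x. \tag{17}$$

The variable $X=\sqrt n\ln(Y_n/n)$ has density

$$f_n(w)=\frac{n^{n+1/2}e^{-n}}{n!}\exp\Big(-n\big(e^{w/\sqrt n}-1-w/\sqrt n\big)\Big).$$

By Stirling's formula, the prefactor is at least $e^{-1/(12n)}/\sqrt{2\pi}$. Also, $e^a-1-a\le a^2/2+|a|^3/2$ for $a\le1$. Thus, uniformly for $w\le\sqrt n$,

$$f_n(w)\ge\phi(w)\Big(1-\frac1{12n}-\frac{|w|^3}{2\sqrt n}\Big)\ge\phi(w)-O(n^{-1/2}).$$

The event $y<Y_n\le x$ says that $X$ lies in an interval of length $\delta\sqrt n$ with midpoint $\sqrt n\ln(\sqrt{xy}/n)$. Since $\sqrt{xy}\ge3e^{-1/2}>1$, this midpoint lies in $[-2/\sqrt n,0]$. In particular, the interval lies below $\sqrt n$. As $\phi$ is Lipschitz, centering the interval changes the integrand by $O(n^{-1/2})$. Hence

$$\mathbb P(y<Y_n\le x)\ge2\Phi(\delta\sqrt n/2)-1-O(\delta).$$

The function $2\Phi-1$ is concave on $[0,\infty)$ and vanishes at $0$, and $\sqrt n\ge e^{-\delta/4}\sqrt x$. So

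$$2\Phi(\delta\sqrt n/2)-1\ge e^{-\delta/4}\big(2\Phi(\delta\sqrt x/2)-1\big)\ge2\Phi(\delta\sqrt x/2)-1-\delta/4.$$

Together with (17), this proves the step.

*Step 3: relative errors.* Let $\sigma=\varepsilon x+\delta\sqrt x$. The errors in Steps 1 and 2 are $O(\sigma\ln x/\sqrt x)$. Since

$$\Gamma\ge\max\{1-e^{-\varepsilon x},\ 2\Phi(\delta\sqrt x/2)-1\},$$

we have $\min\{1,\sigma\}=O(\Gamma)$. If $\sigma\le2\ln x$, then $\sigma=O(\Gamma\ln x)$, and the theorem follows.

If $\sigma>2\ln x$, scale $(\varepsilon,\delta)$ down to $(\varepsilon',\delta')$ with $\varepsilon'x+\delta'\sqrt x=2\ln x$. For $b\ge0$ we have $2\Phi(-b/2)\le e^{-b^2/8}\le e^{(1-b)/2}$. Hence $\Gamma(\varepsilon',\delta',x)\ge1-\sqrt e/x$.

Both $B$ and $\Gamma$ are nondecreasing in the tolerances. Step 2 at $(\varepsilon',\delta')$ therefore shows that, at the original parameters, $B$, $W$ and $\Gamma$ all lie in $[1-O(\ln x/\sqrt x),1]$. Since also $\Gamma\ge1-\sqrt e/3>0$, the theorem follows in this case too. ∎

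## E Proofs of Section 6

**Proof of Corollary 14.** We use the duality of time and reward from [1]. The reward earned while waiting for one step in $u$ is exponential with rate $E(u)/\rho(u)$. So $\mathrm{Pr}_s(\lozenge_{\le r}g)$ equals the probability of $\lozenge^{\le r}g$ from $s$ in the CTMC with exit rates $E/\rho$.

An $(\varepsilon,\delta,\mu)$-bisimulation is an $(\varepsilon,\delta+\mu)$-bisimulation of this CTMC. Theorem 6 gives the bound.

For equality, take the graph and transition probabilities of the extremal chain for the parameters $(\varepsilon,\delta+\mu,\widehat qr)$. Give the states $v_i$ rate $\widehat qe^{-\delta}$ and reward $e^\mu$. Give all other states rate $\widehat q$ and reward $1$. Then $u_0$ and $v_0$ are related by an $(\varepsilon,\delta,\mu)$-bisimulation, and dividing rates by rewards produces the extremal chain. ∎
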